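\documentclass[10pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Wcal}{\mathcal{W}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Null}{Null}

\title{The Cost of an Unbiased Search Direction in\\ Inexact Stochastic Sequential Quadratic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
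\maketitle

\begin{abstract}
The cost of removing the bias from an inexact linear system solve is determined when there is a hard limit on the number of matrix-vector products. The motivating system defines the step of a stochastic sequential quadratic optimization method. It is proved that an unbiased step for $m$ constraints requires $m$ Jacobian products, which is the cost of forming the Jacobian, however large a variance is tolerated. The obstruction disappears if the mean is only required to be a positive multiple of the exact solution, with a factor that does not depend on the right-hand side. Such a factor can be absorbed into the step size. A solver with this property is proposed. It attains finite variance with a single product. In dimension $N$, it attains small variance at the cost of reducing the residual by a factor of order $\sqrt N$. This cost is shown to be optimal among all randomized solvers, including the leading constant. The resulting optimization method converges with a fixed number of products per iteration.
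\end{abstract}

\section{Introduction}\label{sec.intro}

This paper concerns the linear algebra cost of stochastic sequential quadratic optimization (SQO) methods for problems of the form
\begin{equation}\label{eq.prob}
 \min_{x\in\R^n}\ f(x)=\E[F(x,\omega)]\quad\text{s.t.}\quad c(x)=0,
\end{equation}
where $c:\R^n\to\R^m$ can be evaluated but $\nabla f$ can only be sampled. Such problems occur in optimal control, optimal power flow, and physics-constrained learning; see \cite{CRZ} and the references there. Given the constraint Jacobian $J$, a symmetric matrix $H$, and an unbiased gradient estimate $g$, an SQO method obtains its tangential step $u$ from a system of order $N=n+m$, namely,
\begin{equation}\label{eq.kkt}
 Kz=b,\qquad K=\begin{bmatrix}H&J^T\\ J&0\end{bmatrix},\quad z=\begin{bmatrix}u\\ y\end{bmatrix},\quad b=\begin{bmatrix}-g\\0\end{bmatrix}.
\end{equation}
The solution is linear in $g$, so it is an unbiased estimate of the step that the true gradient would give. The analyses in \cite{BCRZ,COR} rest on this fact.

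When $K$ is available only through products, one applies an iterative method such as MINRES \cite{PS} and stops it early, which introduces a bias. Curtis, Robinson, and Zhou \cite{CRZ} control the bias by requiring the residual in iteration $k$ to be at most a multiple of the step size parameter $\beta_k$. As $\beta_k\to0$ their solves must become exact, although $g$ remains as noisy as it was at the start. This raises the question studied here. \emph{Can a solver that is limited to a fixed number of products return a direction whose error is pure noise, and if so, how many products does it need?}

Later work on inexact SQO has not addressed this question. Berahas, Bollapragada, and Zhou \cite{BBZ} increase the accuracy of the solves together with that of the gradients. O'Neill and Tang \cite{OT} prove complexity bounds for a method with two step sizes by means of termination tests on the residuals. Na and Mahoney \cite{NM} use a fixed number of sketching iterations and prove that a primal-dual method converges although its steps are biased.

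Unbiased linear solvers are known in other settings. They stop an iterative method at a random time and reweight its increments \cite{FE,PWBPC,LS}, following a general principle of Monte Carlo simulation \cite{RG}. Luo and Sch\"afer \cite{LS} optimize the stopping distribution within this family. These solvers have a small mean cost, but with positive probability they continue until the system has been solved exactly. As for lower bounds, the cost of attaining a given \emph{accuracy} with a randomized solver has been studied in \cite{BHSW,DEM,Sha,CEMMU}. For general systems with condition number $\kappa$ and tolerance $\eta$, it is of order $\kappa\log(1/\eta)$ in high dimension \cite{DEM}. These results do not determine the additional cost of having the correct mean.

\subsection{Contributions}

Call a solver \emph{aligned} if its mean output is $\gamma K^{-1}b$, where $\gamma>0$ may depend on $K$ but not on $b$. Call the largest number of products that a solver may use its \emph{budget}. Our results are as follows.

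(i) \emph{Unbiased steps require forming the Jacobian.} A solver with a budget of fewer than $m$ products with $J$ or $J^T$ cannot return an unbiased tangential step on any open set of Jacobians, whatever its variance. Its worst-case bias is bounded away from zero, so it also cannot maintain the $O(\beta_k)$ bias bound used in \cite{CRZ}. For general symmetric systems, a budget of at least $N/2$ is needed (Theorem~\ref{thm.unbiased}).

(ii) \emph{Aligned steps do not.} We give a solver that is aligned, with finite variance, with a budget of one. It has small variance once the budget suffices for a polynomial iteration to reduce residuals by a factor of order $\sqrt N$ (Theorem~\ref{thm.upper}). A variant also retains the small mean cost of random truncation (Corollary~\ref{cor.mean}). To our knowledge, no aligned solver with a budget below the cost of an exact solve was known.

(iii) \emph{The solver is optimal.} For positive definite systems with condition number $\kappa$ and any fixed relative error $\eta\in(0,1]$, the least budget of an aligned solver is
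\[
 \frac{\log N}{2\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}}+O(\log\log N),
\]
which is about $\frac14\sqrt\kappa\log N$ for large $\kappa$. We obtain equally sharp results for indefinite systems and for the tangential step (Theorem~\ref{thm.main}). Thus the dimension takes the place of the vanishing tolerance.

(iv) As an application, we prove convergence of an SQO method with a fixed budget per iteration (Theorem~\ref{thm.sqo}). It carries no multipliers between iterations, and its analysis is not conditioned on the behavior of a merit parameter.

Several ingredients have precedents. Correcting a perturbed solve by a likelihood ratio is used for posterior sampling \cite{BSHL,GMI}, and Gaussian weights correct polynomial approximations of determinants in lattice field theory \cite{FJ}. Determinantal weights remove a different bias, the one caused by subsampling a Hessian, in \cite{DM}. The proof of (i) may be viewed as a continuous counterpart of the polynomial method for decision trees \cite{NS}. The proof of (iii) uses the Krylov simulation argument of \cite{CDLLN,Sha}. A lower bound of order $\sqrt\kappa\log N$ for the different task of Gaussian sampling appears in \cite{CDLLN}.

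\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\Sym^N$ for the symmetric matrices of order $N$. The orthogonal projector onto $\Null(J)$ is $P_J$. Throughout, $\Sigma\subset\R\setminus\{0\}$ is a nonempty compact set, $\Sym^N(\Sigma)$ is the set of matrices in $\Sym^N$ with spectrum in $\Sigma$, and
\[
 \varepsilon_q(\Sigma):=\min\Big\{\max_{t\in\Sigma}|r(t)|:\ r\text{ a polynomial},\ \deg r\le q,\ r(0)=1\Big\}.
\]
For $\kappa>1$, let $\pm[1,\kappa]:=[-\kappa,-1]\cup[1,\kappa]$ and $\rho(\kappa):=(\kappa-1)/(\kappa+1)$. The classical Chebyshev bounds are
\begin{equation}\label{eq.cheb}
 \rho(\sqrt\kappa)^q\le\varepsilon_q([1,\kappa])\le2\rho(\sqrt\kappa)^q
 \quad\text{and}\quad
 \varepsilon_q(\pm[1,\kappa])=\varepsilon_{\lfloor q/2\rfloor}([1,\kappa^2]).
\end{equation}
Arithmetic is assumed to be exact.

\subsection{Organization}

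Section~\ref{sec.alg} describes the solver and the SQO method. Section~\ref{sec.analysis} contains the upper bounds, the lower bounds, and the convergence analysis. Section~\ref{sec.conclusion} concludes.

\section{Algorithm}\label{sec.alg}

\subsection{Aligned solvers}

A \emph{solver} receives $b$, requests products $v\mapsto Kv$, and returns a vector $\hat z$. Its requests, its decision to stop, and its output are Borel functions of $b$, the earlier answers, and a random seed. Its arithmetic and storage are unrestricted. It has \emph{budget} $q$ if it never makes more than $q$ requests.

\begin{definition}\label{def.aligned}
A solver is \emph{aligned} on a class of nonsingular matrices if, for each $K$ in the class, there is $\gamma=\gamma(K)>0$ such that $\E[\hat z]=\gamma K^{-1}b$ for all $b$. It is \emph{unbiased} if $\gamma\equiv1$. An aligned solver has \emph{accuracy} $\eta$ if, for all such $K$ and $b$,
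\begin{equation}\label{eq.accuracy}
 \E\big[\|\gamma^{-1}K\hat z-b\|^2\big]\le\eta^2\|b\|^2 .
\end{equation}
\end{definition}

It is essential that $\gamma$ not depend on $b$. If $b$ is random and independent of the seed, then an aligned solver gives $\E[\hat z]=\gamma K^{-1}\E[b]$, whatever the distribution of the noise in $b$. For \eqref{eq.kkt}, the expected step is then exactly the true SQO step with a modified step size.

\subsection{Computing a search direction}

Our solver is Algorithm~\ref{alg.solver}. It adds a small Gaussian perturbation to $b$, applies a linear approximate inverse $C$ once, and multiplies the result by a scalar computed from the residual. We will take $C$ to be a polynomial in $K$. Any other nonsingular linear map that is chosen independently of $b$, such as a fixed number of multigrid cycles, could be used.

\begin{algorithm}[ht]
\caption{Perturbed and reweighted solve}\label{alg.solver}
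\begin{algorithmic}[1]
\Require $b\in\R^N$; a linear map $C\approx K^{-1}$; $\eta\in(0,1]$ \Comment{return $0$ if $b=0$}
\State set $\sigma\gets\eta\|b\|/(2\sqrt N)$ and draw $\xi\sim\Ncal(0,\sigma^2I)$
\State set $z\gets C(b+\xi)$ and $\xi'\gets Kz-b$
\State set $w\gets\exp\big((\|\xi\|^2-\|\xi'\|^2)/(2\sigma^2)\big)$
\State \Return $\hat z\gets wz$
\end{algorithmic}
\end{algorithm}

\subsection{Updating the iterate}

The following assumptions are used only in Section~\ref{sec.conv}. They resemble those of \cite{CRZ}. Since our steps have unbounded support, we impose them on all of $\R^n$, and we do not assume that $c$ is bounded.

\begin{assumption}\label{ass.prob}
The function $f$ is bounded below and $\nabla f$ is Lipschitz continuous. The Jacobian $J$ of $c$ is Lipschitz continuous with constant $\Gamma>0$. There are $M,\varsigma>0$ such that $\|\nabla f(x)\|\le M$, $\|J(x)\|\le M$, and $J(x)J(x)^T\succeq\varsigma^2I$ for all $x$.
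\end{assumption}

A subscript $k$ denotes a quantity at the iterate $x_k$, and $\E_k$ denotes expectation conditioned on the history before $g_k$ is drawn.

\begin{assumption}\label{ass.gH}
There are $M_g,M_H,\zeta>0$ such that, for all $k$, one has $\E_k[g_k]=\nabla f_k$ and $\E_k[\|g_k-\nabla f_k\|^2]\le M_g$. The matrix $H_k\in\Sym^n$ is fixed before $g_k$ is drawn, $\|H_k\|\le M_H$, and $u^TH_ku\ge\zeta\|u\|^2$ for all $u\in\Null(J_k)$.
\end{assumption}

Under these assumptions the matrices $K_k$ in \eqref{eq.kkt} lie in a compact set of nonsingular matrices. Hence their singular values lie in $[\mu,\kappa\mu]$ for some $\mu>0$ and $\kappa>1$, which we take to be known. By \eqref{eq.cheb} and $\rho(\kappa)\le e^{-2/\kappa}$, there is a polynomial $p$ with
\begin{equation}\label{eq.poly}
 \deg p\le\kappa\log(20N/\eta^2)+1\quad\text{and}\quad|1-tp(t)|\le\frac{\eta^2}{10N}\ \text{ whenever }|t|\in[\mu,\kappa\mu].
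\end{equation}
Algorithm~\ref{alg.sqo} uses this polynomial in every iteration. As proposed by O'Neill \cite{ON}, only the tangential step is scaled by $\beta_k$. Each iteration uses at most $\kappa\log(20N/\eta^2)+3$ products with $K_k$.

\begin{algorithm}[ht]
\caption{Stochastic SQO with a fixed budget}\label{alg.sqo}
\begin{algorithmic}[1]
\Require $x_0\in\R^n$; $\eta\in(0,1]$; a deterministic positive sequence $\{\beta_k\}$; $\nu=\varsigma^2/(4M^2(\Gamma+M^2))$
\For{$k=0,1,2,\dots$}
\State set $v_k\gets-\nu J_k^Tc_k/\max\{1,\|c_k\|\}$
\State draw $g_k$ and run Algorithm~\ref{alg.solver}, with a fresh seed, on $K_k$, $b=(-g_k,0)$, and $C=p(K_k)$
\State let $u_k$ be the first block of the output and set $x_{k+1}\gets x_k+v_k+\beta_ku_k$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Analysis}\label{sec.analysis}

The analysis has four parts. Section~\ref{sec.upper} establishes the properties of Algorithm~\ref{alg.solver}. Section~\ref{sec.unbiased} shows that the factor $\gamma$ cannot be removed, and Section~\ref{sec.lower} shows that the budget cannot be reduced. Section~\ref{sec.conv} treats Algorithm~\ref{alg.sqo}.

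\subsection{Properties of the solver}\label{sec.upper}

We first show that, after weighting, the inexact solution is distributed as the \emph{exact} solution of the perturbed system. This holds however poorly $C$ approximates $K^{-1}$.

\begin{lemma}\label{lem.identity}
Let $K$ and $C$ be nonsingular, $b\ne0$, and $\gamma:=|\det(KC)|^{-1}$. For every Borel function $h$ for which the right-hand side is defined, Algorithm~\ref{alg.solver} satisfies
\begin{equation}\label{eq.identity}
 \E[w\,h(z)]=\gamma\,\E\big[h(K^{-1}(b+\xi))\big].
\end{equation}
In particular, $\E[w]=\gamma$ and $\E[\hat z]=\gamma K^{-1}b$.
\end{lemma}
\begin{proof}
Let $\varphi$ be the density of $\xi$, so that $w=\varphi(\xi')/\varphi(\xi)$. The map $\xi\mapsto\xi'=KC(b+\xi)-b$ is an affine bijection that multiplies volumes by $1/\gamma$, and $z=K^{-1}(b+\xi')$. Therefore
\[
 \E[w\,h(z)]=\int\varphi(\xi')\,h(K^{-1}(b+\xi'))\,d\xi=\gamma\int\varphi(\xi')\,h(K^{-1}(b+\xi'))\,d\xi'.\qedhere
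\]
\end{proof}

The quality of $C$ affects the variance, which we bound next.

\begin{lemma}\label{lem.variance}
If all singular values of $B:=KC$ exceed $1/\sqrt2$, then $\hat z$ has finite variance. If $\delta:=\|I-B\|\le\eta^2/(10\sqrt N)$, then \eqref{eq.accuracy} holds.
\end{lemma}
\begin{proof}
By scaling, assume $\|b\|=1$. The vector $\xi'$ is Gaussian with mean $a:=(B-I)b$ and covariance $\sigma^2S$, where $S:=BB^T$. Its density $\psi$ satisfies $\psi(\xi')=\gamma\varphi(\xi)$, so $w/\gamma=\varphi(\xi')/\psi(\xi')$ and
\begin{equation}\label{eq.second}
 \E[\|\gamma^{-1}K\hat z\|^2]=\int\|b+t\|^2\,\frac{\varphi(t)^2}{\psi(t)}\,dt .
\end{equation}
Let $\lambda_1,\dots,\lambda_N>1/2$ be the eigenvalues of $S$. Completing the square in an eigenbasis of $S$ shows that $\varphi^2/\psi$ equals $R$ times the Gaussian density with mean $-(2S-I)^{-1}a$ and covariance $\sigma^2S(2S-I)^{-1}$, where
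\[
 \log R=\frac12\sum_{i=1}^N\log\Big(1+\frac{(\lambda_i-1)^2}{2\lambda_i-1}\Big)+\frac{a^T(2S-I)^{-1}a}{\sigma^2}.
\]
This proves the first claim.

For the second claim, $\delta\le0.1$ gives $\lambda_i\ge0.81$ and $|\lambda_i-1|\le2.1\delta$. Hence $1/(2\lambda_i-1)\le1.62$ and $\lambda_i/(2\lambda_i-1)\le1.31$. Since $\|a\|\le\delta$ and $\sigma^2=\eta^2/(4N)$, one finds
\[
 \log R\le3.6N\delta^2+6.48N\delta^2/\eta^2\le0.11\eta^2 .
\]
Consequently \eqref{eq.second} is at most
\[
 R\big((1+1.62\delta)^2+1.31\eta^2/4\big)\le e^{0.11\eta^2}(1+0.68\eta^2)\le1+\eta^2 .
\]
The last inequality holds because its left-hand side is convex in $\eta^2$, equals $1$ at $\eta=0$, and is less than $2$ at $\eta=1$. Since $\E[\gamma^{-1}K\hat z]=b$, subtracting $\|b\|^2=1$ gives \eqref{eq.accuracy}.
\end{proof}

Choosing $C$ to be a polynomial in $K$ gives our upper bound.

\begin{theorem}\label{thm.upper}
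Let $\eta\in(0,1]$. With a suitable $C$, Algorithm~\ref{alg.solver} is aligned on $\Sym^N(\Sigma)$ with
\begin{enumerate}
\item[(i)] budget $1$ and finite variance;
\item[(ii)] budget $q$ and accuracy $\eta$, if $\varepsilon_q(\Sigma)\le\eta^2/(10\sqrt N)$;
\item[(iii)] budget $q$, accuracy $\eta$, and $|\gamma-1|\le\eta^2/9$, if $\varepsilon_q(\Sigma)\le\eta^2/(10N)$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), take $C=I/\min_{t\in\Sigma}|t|$. The singular values of $KC$ are then at least $1$, and the only product is $Kz$. For (ii) and (iii), write the minimizing polynomial as $r(t)=1-tp(t)$ and take $C=p(K)$. Computing $z$ takes at most $q-1$ products, computing $\xi'$ takes one, and $\delta=\|r(K)\|\le\varepsilon_q(\Sigma)$. Lemmas~\ref{lem.identity} and~\ref{lem.variance} apply in all three cases. In case (iii), one also has $N\delta\le\eta^2/10$ and
\[
 e^{-N\delta}\le(1+\delta)^{-N}\le\gamma\le(1-\delta)^{-N}\le(1-N\delta)^{-1},
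\]
which gives the bound on $|\gamma-1|$.
\end{proof}

The weight can be used as an acceptance probability instead of a multiplier. The solver then sometimes declines to answer, but its answers are unbiased and always pass a relative residual test.

\begin{corollary}\label{cor.reject}
In the setting of Theorem~\ref{thm.upper}(iii), let $b\neq0$. Reject $z$ if $\|Kz-b\|>\eta\|b\|$, and otherwise accept it with probability $e^{-1.1\eta}w$, which is at most one. Then $\E[z\mid\text{accepted}]=K^{-1}b$. The probability of acceptance does not depend on $b$ and is at least $e^{-1.2\eta}\,\Prob[\chi^2_N\le4N]$.
\end{corollary}
\begin{proof}
Assume $\|b\|=1$. If $\|\xi'\|\le\eta$, then $\|\xi-\xi'\|=\|(B^{-1}-I)(b+\xi')\|\le2.3\delta$, and so
\[
 \log w\le\frac{2N}{\eta^2}\big(4.6\eta\delta+(2.3\delta)^2\big)\le1.1\eta .
\]
By \eqref{eq.identity}, the probability of acceptance is $e^{-1.1\eta}\gamma\,\Prob[\|\xi\|\le\eta]$, where $\gamma\ge e^{-\eta^2/10}$. The same identity shows that the law of $Kz-b$ given acceptance is the law of $\xi$ given $\|\xi\|\le\eta$. This law is symmetric about zero.
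\end{proof}

Algorithm~\ref{alg.solver} can also serve as the last level of a randomized telescoping sum \cite{RG}. This keeps the mean cost independent of $N$ while bounding the worst-case cost.

\begin{corollary}\label{cor.mean}
Let $\eta\in(0,1]$ and $\varepsilon_\tau(\Sigma)\le1/2$. There is an aligned solver on $\Sym^N(\Sigma)$ with accuracy $\eta$, $|\gamma-1|\le1/9$, and budget $O(\tau\log(2N/\eta))$ that uses $O(\tau\log(2/\eta))$ products in expectation.
\end{corollary}
\begin{proof}
Assume $\|b\|=1$. Let $i_*:=\lceil\log_2(2N)\rceil$ and $\eta_i:=4^{-i}\eta/3$. For $0\le i<i_*$, let $z_i$ be a polynomial iterate with $\|Kz_i-b\|\le\eta_i$. Let $z_{i_*}$ be the output in Theorem~\ref{thm.upper}(iii) with accuracy $\eta_{i_*}/2$, so that $\E[\|Kz_{i_*}-b\|^2]\le\eta_{i_*}^2$. Since $\varepsilon_{j\tau}(\Sigma)\le2^{-j}$ and $\log N\le i_*$, each $z_i$ with $i\le i_*$ costs $O(\tau(i+\log(2/\eta)))$ products.

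For $1\le i\le i_*$, return $z_0+2^i(z_i-z_{i-1})$ with probability $2^{-i}$. With the remaining probability, return $z_0$. The two cost bounds follow. The mean of the output telescopes to $\E[z_{i_*}]=\gamma K^{-1}b$. The variance of $K\hat z$ is at most $\sum_{i\ge1}2^i(5\eta_i)^2=\frac{25}{63}\eta^2\le\gamma^2\eta^2$.
\end{proof}

\subsection{A lower bound for unbiased solvers}\label{sec.unbiased}

We now show that $\gamma$ cannot be made constant. Let $\mathbb M$ be either $\R^{m\times n}$, with requests $v\mapsto Av$ and $y\mapsto A^Ty$, or $\Sym^N$, with requests $v\mapsto Av$. Equip $\mathbb M$ with the trace inner product, and let $\Omega\subseteq\mathbb M$ be open and nonempty. In this subsection we assume that $\E[\|\hat z\|]$ is bounded on compact subsets of $\Omega$. The size of the bound plays no role, and the variance may be infinite.

The next lemma shows that the mean output of any solver with a small budget satisfies a partial differential equation in the entries of the matrix.

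\begin{lemma}\label{lem.pde}
Let $\pi$ be a polynomial on $\mathbb M$ that vanishes on all matrices of rank at most $q$ (at most $2q$ if $\mathbb M=\Sym^N$), and let $D:=\pi(\nabla)$. Then every solver with budget $q$ satisfies
\[
 \int_\Omega\E[\hat z(A)]\,D\psi(A)\,dA=0\quad\text{for all }\psi\in C_c^\infty(\Omega).
\]
\end{lemma}
\begin{proof}
First fix $q$ requests, and let $\Vcal$ be the subspace of matrices for which all of them return zero. Each element of $\Vcal^\perp$ is a sum of $q$ matrices of the form $yv^T$ (respectively, $yv^T+vy^T$), so $\pi$ vanishes on $\Vcal^\perp$. In orthonormal coordinates adapted to $\Vcal\oplus\Vcal^\perp$, every monomial of $\pi$ therefore contains a coordinate of $\Vcal$. Hence $D\psi$ is a sum of derivatives along $\Vcal$ of smooth functions with compact support. Its integral over any translate of $\Vcal$ is zero.

Now fix the seed, and add zero requests so that the solver makes exactly $q$. Since the requests are determined by the earlier answers, the matrices that produce a given sequence of first $j$ answers form an affine subspace $\mathcal A$. We claim that $\int_{\mathcal A}\hat z\,D\psi=0$ whenever this integral converges absolutely, and we argue by downward induction on $j$. If $j=q$, then $\hat z$ is constant on $\mathcal A$ and the first paragraph applies. If $j<q$, then the next request is the same throughout $\mathcal A$. Its answers partition $\mathcal A$ into parallel affine subspaces, and the claim follows from the induction hypothesis and Fubini's theorem.

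The case $j=0$ and a final application of Fubini's theorem, over the seed, complete the proof.
\end{proof}

To see that the inverse violates this equation, we use Cayley's identities; see \cite{CSS} for proofs. If $D=\det(\nabla)$ on $\R^{m\times m}$ or on $\Sym^N$, then, respectively,
\begin{equation}\label{eq.cayley}
 D(\det A)^s=(\det A)^{s-1}\prod_{i=0}^{m-1}(s+i)\qquad\text{or}\qquad D(\det A)^s=(\det A)^{s-1}\prod_{i=0}^{N-1}\big(s+\tfrac i2\big)
\end{equation}
for all real $s$ wherever $\det A>0$. Differentiating in $s$ at zero gives $D\log\det A=\alpha/\det A$, where $\alpha=(m-1)!$ or $\alpha=(N-1)!/2^{N-1}$. Taking the gradient in $A$ then gives, entrywise,
\begin{equation}\label{eq.Dinv}
 D(A^{-1})=-\alpha A^{-1}/\det A .
\end{equation}
Both sides are rational, so \eqref{eq.Dinv} holds for all nonsingular $A$.

\begin{theorem}\label{thm.unbiased}
\begin{enumerate}
\item[(i)] Let $m<n$ and $g\ne0$, and let $\Omega\subset\R^{m\times n}$ consist of matrices of full row rank. There is $\beta_*>0$, depending only on $\Omega$ and $g$, such that the output $\hat u$ of any solver with a budget of $m-1$ products with $J$ or $J^T$ satisfies $\sup_{J\in\Omega}\|\E[\hat u]+P_Jg\|\ge\beta_*$.
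\item[(ii)] Let $b\ne0$, and let $\Omega\subset\Sym^N$ consist of nonsingular matrices. There is $\beta_*>0$, depending only on $\Omega$ and $b$, such that any solver with budget less than $N/2$ satisfies $\sup_{K\in\Omega}\|\E[\hat z]-K^{-1}b\|\ge\beta_*$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\Phi$ be the target, so that $\Phi(J)=-P_Jg$ or $\Phi(K)=K^{-1}b$. It suffices to find an operator $D$ as in Lemma~\ref{lem.pde} with $D\Phi\not\equiv0$ on $\Omega$. Indeed, integration by parts then gives $\psi\in C_c^\infty(\Omega)$ with $\int\Phi\,D\psi\ne0$, as our operators are homogeneous. The lemma then yields the claim with $\beta_*=\|\int\Phi\,D\psi\|/\int|D\psi|$.

For (ii), take $\pi=\det$ and use \eqref{eq.Dinv}.

For (i), assume $\|g\|=1$ and choose $Q\in\R^{n\times m}$ with orthonormal columns and $Q^Tg=0$. The polynomial $\pi(\Theta):=\det(\Theta Q)$ vanishes on all matrices of rank less than $m$. Suppose that $D\Phi\equiv0$ on $\Omega$. Since $\Phi$ is rational, $D\Phi$ then vanishes at every matrix of full row rank. Consider $J=GQ^T+hg^T$, where $G\in\R^{m\times m}$ is nonsingular and $h\in\R^m$. On these matrices $D$ acts as $\det(\nabla_G)$, and
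\[
 P_Jg=\frac{g-QG^{-1}h}{1+\|G^{-1}h\|^2},\qquad\text{so}\qquad Q^T\Phi(J)=\frac{G^{-1}h}{1+\|G^{-1}h\|^2}.
\]
Differentiating the identity $Q^TD\Phi=0$ with respect to $h$ at $h=0$ gives $\det(\nabla_G)(G^{-1})=0$. This contradicts \eqref{eq.Dinv}.
\end{proof}

The vector $-P_Jg$ is the tangential step for $H=I$. Part (i) is sharp, because $m$ products with $J^T$ determine $J$. The same proof shows that an unbiased estimate of $\log|\det A|$ for a general matrix of order $m$ requires a budget of $m$. The identities \eqref{eq.cayley} also explain why Algorithm~\ref{alg.solver} escapes the obstruction. With $C=I$, its mean is $K^{-1}b/|\det K|=-(\nabla|\det K|^{-1})b$, and the products in \eqref{eq.cayley} vanish at $s=-1$ for orders three and higher.

\subsection{A lower bound for aligned solvers}\label{sec.lower}

Our hard instances consist of many copies of a small system, written in a random basis. Let $\bar K\in\Sym^\ell$ be nonsingular and let $\bar b\in\R^\ell$ be a unit vector. Divide the $\ell$ coordinates into one block, or into a primal and a dual block, with coordinate projectors $\Pi_i$. Define
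\[
 \Kcal_0:=\operatorname{span}_i\{\Pi_i\bar b\}\quad\text{and}\quad\Kcal_{j+1}:=\Kcal_j+\textstyle\sum_i\Pi_i\bar K\Kcal_j .
\]
With one block these are the usual Krylov subspaces. Identify $\R^{\ell d}$ with $\R^{\ell\times d}$, on which $\bar K$ and the $\Pi_i$ act by left multiplication. Let $\mathcal G$ be the group of orthogonal transformations of $\R^{\ell\times d}$ that preserve each block. For $U\in\mathcal G$, the \emph{instance} $U$ is the system with matrix $U\bar KU^{-1}$ and right-hand side $U(\bar be_1^T)$.

The next lemma expresses the reason for the factor $\sqrt N$. A solver can reach the part of the solution outside $\Kcal_q$ only through random directions, and these are nearly orthogonal to it.

\begin{lemma}\label{lem.copies}
Let $L\in\R^{\ell\times\ell}$, $\bar z:=\bar K^{-1}\bar b$, $\varepsilon:=\dist(L\bar z,L\Kcal_q)$, and $\eta>0$. Suppose that for every instance $U$ there is $\gamma>0$ such that $X:=\gamma^{-1}U^{-1}\hat z$ satisfies
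\[
 \E[LX]=L\bar ze_1^T\quad\text{and}\quad\E[\|LX-L\bar ze_1^T\|_F^2]\le\eta^2 .
\]
Then, on some instance, the solver uses more than $q$ products with probability at least
\[
 \frac{\varepsilon^2}{\varepsilon^2+\eta^2}-\frac{\ell(q+1)}d .
\]
\end{lemma}
\begin{proof}
Assume $\varepsilon>0$, since otherwise there is nothing to prove. Let $Z_1,\dots,Z_{q+1}\in\R^{\ell\times d}$ be independent standard Gaussian matrices, and let $\Rcal\subseteq\R^d$ be the span of all their rows. Let $\Vcal_j$ be the space of matrices $ze_1^T+Y$, where $z\in\Kcal_j$ and all rows of $Y$ lie in $\Rcal$. Then $\Pi_i\Vcal_j\subseteq\Vcal_j$ and $\Pi_i\bar K\Vcal_j\subseteq\Vcal_{j+1}$.

We first generate a Haar distributed $U\in\mathcal G$, independent of the seed, in such a way that
\begin{equation}\label{eq.sim}
 U^{-1}\hat z\in\Vcal_q\quad\text{whenever the solver uses at most $q$ products.}
\end{equation}
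Fix the seed. We maintain a subspace $\Wcal$, invariant under each $\Pi_i$, on which $U$ has been revealed. By invariance of Haar measure, the conditional law of $U$ at each stage is uniform over the extensions in $\mathcal G$ of the revealed map. Initially, reveal $U$ on $\Wcal=\Kcal_0e_1^T$. This determines the right-hand side. The $j$th request $v$ is handled in two stages.
\begin{enumerate}
\item For each block $i$, let $v_i$ be the component of $\Pi_iv$ orthogonal to $U\Wcal$. If $v_i\ne0$, then $U^{-1}v_i$ is conditionally uniform on the sphere of radius $\|v_i\|$ in $\Pi_i\Wcal^\perp$. Generate it by projecting $\Pi_iZ_j$ onto $\Wcal^\perp$ and rescaling, and add it to $\Wcal$. After this stage, $U^{-1}v\in\Wcal$.
\item Add the vectors $\Pi_i\bar KU^{-1}v$ to $\Wcal$, and reveal $U$ on the enlarged space using fresh randomness. This determines the answer $U\bar KU^{-1}v$.
\end{enumerate}
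By induction, $\Wcal\subseteq\Vcal_j$ after $j\le q$ requests. If the solver stops after $j\le q$ requests, then apply the first stage to $\hat z$, using $Z_{j+1}$. This gives \eqref{eq.sim}. In any case, sample the rest of $U$ from its conditional law and let the solver finish.

Choose a unit vector $t$ that is orthogonal to $L\Kcal_q$ and satisfies $t^TL\bar z=\varepsilon$, and let $a:=(LX)^Tt\in\R^d$. Averaging the hypotheses over $U$ gives $\E[a]=\varepsilon e_1$ and $\E[\|a\|^2]\le\varepsilon^2+\eta^2$. Let $\mathcal E$ be the event that more than $q$ products are used. Outside $\mathcal E$, \eqref{eq.sim} shows that $a\in\Rcal$. Hence $e_1^Ta\le\|a\|\,\vartheta$, where $\vartheta:=1$ on $\mathcal E$ and $\vartheta$ is the norm of the projection of $e_1$ onto $\Rcal$ otherwise. The law of $\Rcal$ is rotation invariant and $\dim\Rcal\le\ell(q+1)$, so $\E[\vartheta^2]\le\ell(q+1)/d+\Prob[\mathcal E]$. The Cauchy--Schwarz inequality now gives
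\[
 \varepsilon^2\le(\varepsilon^2+\eta^2)\big(\ell(q+1)/d+\Prob[\mathcal E]\big).
\]
Since $\Prob[\mathcal E]$ is an average over instances, the result follows.
\end{proof}

To choose the small system, we use the duality theorem for uniform approximation \cite{RS}, as in Greenbaum's proof that the polynomial bound for conjugate gradients is sharp \cite{Gre}. Applied to the approximation of $1$ by combinations of $t,\dots,t^j$, it gives points $t_1,\dots,t_{j+1}\in\Sigma$, weights $\omega_i\ge0$ with sum one, and signs such that $\sum_i\pm\omega_ir(t_i)=\varepsilon_j(\Sigma)r(0)$ whenever $\deg r\le j$, provided that $\varepsilon_j(\Sigma)>0$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq.nodes}
 \sum_{i=1}^{j+1}\omega_i\,r(t_i)^2\ge\varepsilon_j(\Sigma)^2\,r(0)^2\quad\text{whenever }\deg r\le j .
\end{equation}
If $\varepsilon_j(\Sigma)=0$, then \eqref{eq.nodes} holds for any points and weights.

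An SQO method could exploit the block structure of \eqref{eq.kkt}, and it might need only $u$. To cover this possibility, let $\mathcal T(m,\kappa)$ be the class of systems \eqref{eq.kkt} with $n=2m$, $H=I$, and the singular values of $J$ in $[1,\kappa]$. On this class, a solver is called aligned with accuracy $\eta$ if its output $\hat u$ satisfies
\[
 \E[\hat u]=-\gamma P_Jg\quad\text{and}\quad\E[\|\gamma^{-1}\hat u+P_Jg\|^2]\le\eta^2\|g\|^2
\]
for some $\gamma=\gamma(J)>0$. Cost is still counted in products with $K$.

\begin{theorem}\label{thm.lower}
Let $\eta>0$ and $q\ge0$. Every aligned solver with accuracy $\eta$ uses, on some instance, more than $q$ products with probability at least
\begin{align*}
 &\frac{\varepsilon_{q+1}(\Sigma)^2}{\varepsilon_{q+1}(\Sigma)^2+\eta^2}-\frac{2(q+2)^3}N&&\text{for the class }\Sym^N(\Sigma),\\
 &\frac{\rho(\kappa)^q}{\rho(\kappa)^q+4\eta^2}-\frac{2(q+3)^3}m&&\text{for the class }\mathcal T(m,\kappa).
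\end{align*}
This remains true if $\gamma$ is allowed to depend on the right-hand side.
\end{theorem}
\begin{proof}
A solver for one dimension yields a solver for smaller ones: append a known decoupled system with zero right-hand side, and discard the extra components of the output. This increases neither the cost nor the error. We may also assume that the stated bounds are positive, which ensures $d\ge1$ below.

\textbf{The class $\Sym^N(\Sigma)$.} Use \eqref{eq.nodes} with $j=q+1$. Take one block, $\ell=q+2$, $\bar K=\diag(t_i)$, $\bar b_i=\sqrt{\omega_i}$, and $d=\lfloor N/\ell\rfloor\ge N/(2\ell)$. With $L=\bar K$, the hypotheses of Lemma~\ref{lem.copies} follow from Definition~\ref{def.aligned}. For $z\in\Kcal_q$ one has $\bar b-\bar Kz=r(\bar K)\bar b$ with $r(0)=1$ and $\deg r\le q+1$. Thus $\varepsilon\ge\varepsilon_{q+1}(\Sigma)$, and the lemma gives the first bound.

\textbf{The class $\mathcal T(m,\kappa)$.} Use \eqref{eq.nodes} on $[1,\kappa^2]$ with $j=\lfloor q/2\rfloor$. Let $(\bar K,\bar b)$ be the system \eqref{eq.kkt}, with its two blocks, for
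\[
 H=I,\qquad\bar J=\begin{bmatrix}0&\diag(\sqrt{t_i})\end{bmatrix}\in\R^{(j+1)\times(j+2)},\qquad\bar g=\tfrac1{\sqrt2}\big(1,\sqrt{\omega_1},\dots,\sqrt{\omega_{j+1}}\big).
\]
Here $\ell=2j+3\le q+3$. Take $d=\lfloor m/(j+1)\rfloor\ge m/(2(j+1))$. Every instance has the form \eqref{eq.kkt} with $H=I$. It is brought to the required size by appending $m-(j+1)d$ variables that are each constrained to be zero and $m-d$ free variables.

Let $L$ be the projector onto the primal block. The elements of $L\Kcal_q$ have the form $-r(\bar J^T\bar J)\bar g$ with $\deg r\le j$. Writing $\varepsilon_j=\varepsilon_j([1,\kappa^2])\le1$ and using \eqref{eq.nodes} and \eqref{eq.cheb}, one finds
\[
 \varepsilon^2\ge\min_{s\in\R}\tfrac12\big((1-s)^2+\varepsilon_j^2s^2\big)=\frac{\varepsilon_j^2}{2(1+\varepsilon_j^2)}\ge\frac{\rho(\kappa)^q}4 .
\]
Lemma~\ref{lem.copies} gives the second bound.
\end{proof}

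Taking the largest $q$ with $\varepsilon_{q+1}(\Sigma)\ge\eta$ shows that, for the spectra in \eqref{eq.cheb}, small $\eta$, and large $N$, the mean cost in Corollary~\ref{cor.mean} has the optimal order. For the budget, the upper and lower bounds agree in the leading constant. This is our main result.

\begin{theorem}\label{thm.main}
Fix $\kappa>1$ and $\eta\in(0,1]$. As $N\to\infty$, the least budget of an aligned solver with accuracy $\eta$ is
\begin{align*}
 &\frac{\log N}{2\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}}+O(\log\log N)&&\text{on }\Sym^N([1,\kappa]),\\
 &\frac{\log N}{\log\frac{\kappa+1}{\kappa-1}}+O(\log\log N)&&\text{on }\Sym^N(\pm[1,\kappa])\text{ and, with }N=3m,\text{ on }\mathcal T(m,\kappa).
\end{align*}
Algorithm~\ref{alg.solver} attains these values. In contrast, an unbiased solver on any of these classes needs a budget of at least $N/6$.
\end{theorem}
\begin{proof}
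Let $\varrho:=\rho(\sqrt\kappa)$ for the first class and $\varrho:=\rho(\kappa)^{1/2}$ for the other two. The claimed leading term is then $\log N/(2\log(1/\varrho))$.

For the first two classes, \eqref{eq.cheb} gives $\varepsilon_q=\Theta(\varrho^q)$. For the third, the spectrum of $K$ lies in $\Sigma=\{1\}\cup\{t:t^2-t\in[1,\kappa^2]\}$. If $r$ is optimal of degree $j$ on $[1,\kappa^2]$, then the polynomial $(1-t)r(t^2-t)$ shows that $\varepsilon_{2j+1}(\Sigma)\le2(\kappa+1)\rho(\kappa)^j$. Hence $\varepsilon_q(\Sigma)=O(\varrho^q)$. Moreover $\|K^{-1}\|\le2$, so accuracy $\eta/2$ in the sense of \eqref{eq.accuracy} gives accuracy $\eta$ for $\hat u$. In all three cases, Theorem~\ref{thm.upper}(ii) provides a solver with budget $\log N/(2\log(1/\varrho))+O(1)$.

Conversely, let $q$ be the least budget, which is $O(\log N)$ by the above. The probability in Theorem~\ref{thm.lower} is zero for such a solver, so $\varrho^{2q}=O((\log N)^3/N)$. Taking logarithms gives the lower bound.

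The final claim follows from Theorem~\ref{thm.unbiased}, under the local boundedness of $\E[\|\hat z\|]$ assumed there, which any finite accuracy implies. For $\mathcal T(m,\kappa)$, a product with $K$ amounts to one product with $J$ and one with $J^T$, so the budget is at least $m/2=N/6$.
\end{proof}

\subsection{Convergence analysis}\label{sec.conv}

We finally confirm that alignment is sufficient for optimization. Write $P_k:=P_{J_k}$ and $a_k:=\min\{\|c_k\|,\|c_k\|^2\}$. The point $x_k$ is first-order stationary for \eqref{eq.prob} if and only if $P_k\nabla f_k=0$ and $a_k=0$. Let
\[
 M_u:=3\mu^{-2}(M^2+M_g)\quad\text{and}\quad\bar\beta:=\min\big\{1,\ (\nu\varsigma^2/(4\Gamma M_u))^{1/2}\big\}.
\]

\begin{theorem}\label{thm.sqo}
Under Assumptions~\ref{ass.prob} and~\ref{ass.gH}, there is a constant $C_0$ such that Algorithm~\ref{alg.sqo}, with any $\{\beta_k\}\subset(0,\bar\beta]$, satisfies for all $T\ge1$
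\begin{equation}\label{eq.sum}
 \sum_{k<T}\E\big[\beta_k\|P_k\nabla f_k\|^2+a_k\big]\le C_0\Big(1+\sum_{k<T}\beta_k^2\Big).
\end{equation}
In particular, the following hold.
\begin{enumerate}
\item[(i)] If $\beta_k=\bar\beta/\sqrt T$, then the averages over $k<T$ of $\E[\|P_k\nabla f_k\|^2]$ and $\E[a_k]$ are $O(T^{-1/2})$ and $O(T^{-1})$, respectively.
\item[(ii)] If $\sum\beta_k=\infty$ and $\sum\beta_k^2<\infty$, then $c_k\to0$ and $\liminf_k\|P_k\nabla f_k\|=0$ almost surely.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq.poly} and the proof of Theorem~\ref{thm.upper}(iii), the solver has accuracy $\eta\le1$ with a factor $\gamma_k\in[8/9,10/9]$ that does not depend on $g_k$. Let the columns of $Z_k$ be an orthonormal basis of $\Null(J_k)$. Then $\E_k[u_k]=-\gamma_kZ_k(Z_k^TH_kZ_k)^{-1}Z_k^T\nabla f_k$, and hence
\begin{equation}\label{eq.step}
 J_k\E_k[u_k]=0,\qquad(P_k\nabla f_k)^T\E_k[u_k]\le-\frac8{9M_H}\|P_k\nabla f_k\|^2,\qquad\E_k[\|u_k\|^2]\le M_u .
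\end{equation}
Let $s_k:=v_k+\beta_ku_k$ and $\chi_k:=\min\{1,\|c_k\|\}$, so that $a_k=\chi_k\|c_k\|$. The normal step satisfies $\|v_k\|\le\nu M\chi_k$, $c_k^TJ_kv_k\le-\nu\varsigma^2a_k$, and $P_kv_k=0$. In addition,
\begin{equation}\label{eq.small}
 \E_k[\|s_k\|^2]\le2\nu^2M^2\chi_k^2+2M_u\beta_k^2,\quad\chi_k^2\le a_k,\quad\|c_k\|\le1+a_k,\quad\beta_k\|c_k\|\le a_k+\beta_k^2 .
\end{equation}

Assumption~\ref{ass.prob} gives
\[
 \tfrac12\|c_{k+1}\|^2-\tfrac12\|c_k\|^2\le c_k^TJ_ks_k+\tfrac12(\Gamma\|c_k\|+M^2)\|s_k\|^2 .
\]
Using \eqref{eq.step}, \eqref{eq.small}, and the definitions of $\nu$ and $\bar\beta$, one obtains
\begin{align}
 \E_k[\tfrac12\|c_{k+1}\|^2]-\tfrac12\|c_k\|^2
 &\le\big(-\nu\varsigma^2+\nu^2M^2(\Gamma+M^2)+\Gamma M_u\beta_k^2\big)a_k+M_u(\Gamma+M^2)\beta_k^2\notag\\
 &\le-\tfrac12\nu\varsigma^2a_k+M_u(\Gamma+M^2)\beta_k^2 .\label{eq.feas}
\end{align}

The least-squares multiplier $y(x):=-(J(x)J(x)^T)^{-1}J(x)\nabla f(x)$ is bounded and Lipschitz continuous, and $\nabla f_k+J_k^Ty(x_k)=P_k\nabla f_k$. Let $\mathcal L(x):=f(x)+y(x)^Tc(x)$. Changing first the point and then the multiplier shows that, for a constant $C_1$,
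\[
 \mathcal L(x_{k+1})-\mathcal L(x_k)\le(P_k\nabla f_k)^Ts_k+C_1\big(\|s_k\|^2+\|s_k\|\|c_k\|\big).
\]
Since $\E_k[\|s_k\|]\|c_k\|\le\nu Ma_k+\sqrt{M_u}\,\beta_k\|c_k\|$, it follows from \eqref{eq.step} and \eqref{eq.small} that, for a constant $C_2$,
\begin{equation}\label{eq.opt}
 \E_k[\mathcal L(x_{k+1})]-\mathcal L(x_k)\le-\frac{8\beta_k}{9M_H}\|P_k\nabla f_k\|^2+C_2(a_k+\beta_k^2).
\end{equation}

Now let $\phi:=\mathcal L+\frac\theta2\|c\|^2$ with $\theta:=2(C_2+1)/(\nu\varsigma^2)$. This is Fletcher's merit function \cite{Fle}. It is bounded below because $f$ is bounded below and $y$ is bounded. Adding $\theta$ times \eqref{eq.feas} to \eqref{eq.opt} gives, for a constant $C_3$,
\[
 \E_k[\phi(x_{k+1})]-\phi(x_k)\le-\frac{8\beta_k}{9M_H}\|P_k\nabla f_k\|^2-a_k+C_3\beta_k^2 .
\]
The iterates have finite second moments by \eqref{eq.small}, so we may take total expectations and sum to obtain \eqref{eq.sum}. Part (i) is immediate. In part (ii), the series $\sum_k(\beta_k\|P_k\nabla f_k\|^2+a_k)$ has finite expectation and therefore converges almost surely.
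\end{proof}

The proof uses the solver only through \eqref{eq.step}, so it also covers the solver of Corollary~\ref{cor.mean}. With that solver and $\eta=1$, each iteration uses $O(\kappa)$ products in expectation and $O(\kappa\log(2N))$ in the worst case, however small $\beta_k$ is. The stationarity rate in (i) is the one known for exact solves \cite{COR}. The feasibility rate is weaker than the one in \cite{ON,OT}, because here $J_ku_k$ vanishes only in expectation.

\section{Conclusion}\label{sec.conclusion}

We have determined what a hard limit on matrix-vector products allows in a stochastic SQO method. An unbiased step costs as much as forming the Jacobian. A step whose mean has exactly the right direction is available from one product. For a Jacobian with large condition number $\kappa$, such a step can be given bounded relative variance with about $\frac\kappa2\log N$ products, and no solver does so with asymptotically fewer.

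Some questions remain. The sharp constant in Theorem~\ref{thm.main} places no restriction on the size of $\gamma$. If $\gamma$ must be close to one, as in Algorithm~\ref{alg.sqo}, then our upper and lower bounds differ by a factor of two. The lower bound for aligned solvers requires the dimension to exceed the cube of the budget. Finally, our variance bounds require known spectral bounds, and we have not tested the solver numerically or analyzed it in finite precision.

\end{document}
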